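# The Cost of Shallow Gradient Networks for Expressing Probability Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu and Lu proved that a target distribution can be approximated by $(\nabla u)_\#\gamma$, where $\gamma$ is Gaussian and $u$ is a deep ReLU network. We ask what this gradient formulation costs when $u$ has a single hidden layer. For maximum mean discrepancy their size bound survives. For kernelized Stein discrepancy with a decaying kernel it remains polynomial. For the 1-Wasserstein distance the cost is exponential in a power of the dimension: approximating the uniform distribution on rank-one $m\times m$ sign matrices within distance 1 requires $\exp(cm^{1/7})$ neurons. This holds for arbitrary weights, whichever transport map the network chooses. Polynomially many neurons suffice for the same target if one adds a second hidden layer, or drops the gradient structure, or replaces the transport cost $|x-y|$ by $|x-y|^p$ with any $p<1$. The proof rests on a dimension-free noise stability estimate for gradients of shallow networks.

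## 1 Introduction

For the approximation of functions, the role of depth is fairly well understood. One hidden layer is universal [4], while a second layer can save exponentially many neurons [6, 10]. These lower bounds fix a function and show that no small shallow network is close to it.

A generative model is not asked to match a given function. Any map that sends the source close to the target will do, so a lower bound has to exclude all such maps at once. Lu and Lu [14] studied generators of the form $\nabla u$, where $u$ is a scalar ReLU network. They approximate the target by $n$ atoms and take for $u$ a maximum of $n$ affine functions, computed in depth $\lceil\log_2n\rceil$. They argue that gradients suit targets with separated modes, because $\nabla u$ can jump. It is natural to ask whether this advantage needs depth. With one hidden layer, each neuron makes $\nabla u$ jump only in the direction normal to its own hyperplane. An ordinary generator is under no such constraint.

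**Our contributions.** We show that the effect of this constraint depends sharply on the metric.

- For an explicit target, shallow potentials need $\exp(cd^{1/14})$ neurons in the 1-Wasserstein distance, with no restriction on the weights. Ordinary shallow generators and potentials with two hidden layers need only polynomially many. So do shallow potentials in $\mathcal W_p$ for every $p<1$.
- For every target that is uniform on $n$ nearly orthogonal antipodal pairs, however structured, a shallow potential needs $n/\mathrm{polylog}\,n$ neurons.
- For the two kernel discrepancies of [14], one hidden layer of polynomial size suffices.

**Related work.** Exponential separations between one and two hidden layers go back to Eldan and Shamir [10] and Daniely [6]. Recent versions with unrestricted weights are [20, 23]. All of these concern a prescribed function. Dogariu and Bruna [7] prove lower bounds for shallow networks in generative modeling, including a width bound $d^{\Omega(\varepsilon^{-4/5})}$, for the drifts of one prescribed transport, the denoising path. Domingo-Enrich [8] separates depths of discriminators. The lower bounds of [3, 15] do cover all transport maps, but they count affine pieces and need a source of lower dimension than the target. Upper bounds for ordinary generators appear in [22]. By Brunck et al. [5], the potentials of [14] can be computed exactly with two hidden layers, so one hidden layer is the remaining case. We know of no earlier result that separates gradient generators from ordinary generators of the same depth.

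The closest precedent for our method is the Boolean theorem of Lovett and Viola [13], who play the noise stability of a sampler against the separation of its outputs. Their stability comes from the circuit model. Ours has to come from the absence of curl, since our target is easy for ordinary shallow networks. Constraints on gradients with restricted values are classical in the theory of microstructure [16, 21]. We also use Gaussian rotations as in Maurey and Pisier [19], the subdivision of a rotation into small steps from Kindler and O'Donnell [12], and Brownian localization in the spirit of Eldan [9].

**Notations.** The source $\gamma$ is the standard Gaussian measure on $\mathbb R^d$, and $X,X'$ are independent samples from it. We set
$$X_r=X\cos r+X'\sin r,\qquad \dot X_r=-X\sin r+X'\cos r .$$
The pair $(X_r,\dot X_r)$ has the same law as $(X,X')$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_p$ for Gaussian $L^p$ norms. The positive constants $c,C$ are absolute unless stated otherwise.

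Section 2 states the main results. Sections 3 and 4 give the two ingredients of the lower bounds, and Section 5 gives the constructions. All proofs are in the appendices.

## 2 Problem Description and Main Result

A *shallow potential* with $N\ge2$ neurons is a function
$$u(x)=\ell(x)+\sum_{i=1}^Na_i\,\mathrm{ReLU}(\langle w_i,x\rangle-b_i),\qquad |w_i|=1,$$
where $\ell$ is affine and $a_i,b_i\in\mathbb R$ are arbitrary. In particular, $u$ need not be convex. An *ordinary shallow generator* is a map $g:\mathbb R^d\to\mathbb R^d$ of the same form, with $a_i\in\mathbb R^d$. We ask how large $N$ must be for $(\nabla u)_\#\gamma$ to be close to a target $\pi$ in the following discrepancies.

**Wasserstein distance.** For $p>0$, $\mathcal W_p(\nu,\pi)$ is the infimum of $(\mathbf E|Y-Y'|^p)^{1/p}$ over couplings of $Y\sim\nu$ and $Y'\sim\pi$.

**Maximum mean discrepancy (MMD).** For a positive definite kernel $k$, we have $\mathrm{MMD}^2(\nu,\pi)=\iint k\,d(\nu-\pi)\,d(\nu-\pi)$.

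**Kernelized Stein discrepancy (KSD).** With $s=\nabla\log\pi$, we have $\mathrm{KSD}^2(\nu,\pi)=\iint k_\pi\,d\nu\,d\nu$, where $k_\pi$ is the positive semidefinite kernel
$$k_\pi(x,y)=\langle s(x),s(y)\rangle k+\langle s(x),\nabla_yk\rangle+\langle s(y),\nabla_xk\rangle+\operatorname{Tr}\nabla_x\nabla_yk .$$

### 2.1 Main result

Let $m\ge2$ and $d=m^2$. Let $\pi_m$ be the law of $\xi\zeta^{T}$, where $\xi,\zeta$ are independent and uniform on $\{\pm1\}^m$.

**Theorem 2.1 (Main theorem).**

1. If a shallow potential with $N$ neurons satisfies $\mathcal W_1((\nabla u)_\#\gamma,\pi_m)\le\varepsilon$, then
$$N\ge\exp\Big(c\,\big(m/\max\{1,\varepsilon\}\big)^{1/7}\Big).$$
2. For every $\varepsilon\in(0,1]$, each of the following exists with at most $(m/\varepsilon)^C$ neurons:
   - (a) a ReLU network $u$ with two hidden layers and $\mathcal W_1((\nabla u)_\#\gamma,\pi_m)\le\varepsilon$;
   - (b) an ordinary shallow generator $g$ with $\mathcal W_1(g_\#\gamma,\pi_m)\le\varepsilon$;
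   - (c) for any given $p\in(0,1)$, a shallow potential $u$ with $\mathcal W_p((\nabla u)_\#\gamma,\pi_m)\le\varepsilon$.

The atoms of $\pi_m$ have norm $m$, so the lower bound is superpolynomial as soon as the relative error $\varepsilon/m$ is $o(\log^{-7}m)$. Since $\mathcal W_p$ increases with $p$, the change from polynomial to superpolynomial size occurs exactly at $p=1$.

The same method gives a bound that is nearly linear in the number of atoms, in every dimension.

**Theorem 2.2.** Let $n\ge2$, and let $\pi=\frac1{2n}\sum_{j=1}^n(\delta_{y_j}+\delta_{-y_j})$ for unit vectors $y_j$.

1. If $|\langle y_i,y_j\rangle|\le c\log^{-6}n$ for $i\neq j$, then every shallow potential with $\mathcal W_1((\nabla u)_\#\gamma,\pi)\le c\log^{-7}n$ has at least $cn/\log^6n$ neurons.
2. For any unit vectors $y_j$ and any $\varepsilon\in(0,1]$, some shallow potential with at most $(n/\varepsilon)^C$ neurons has $\mathcal W_1$ error at most $\varepsilon$.

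For KSD we use the hypotheses of [14] and add decay of the kernel. The Gaussian and inverse multiquadric kernels satisfy the resulting assumption.

**Assumption 1.** The kernel is twice differentiable, $|k|,|\nabla_xk|,|\nabla_yk|\le\kappa_1$, and $|\operatorname{Tr}\nabla_x\nabla_yk|\le\kappa_1(1+d)$. Moreover, $k(x,y)\to0$ as $|x-y|\to\infty$.

**Assumption 2.** The score is Lipschitz and $|s(x)|\le L(1+|x|)$. The target is sub-Gaussian with variance proxy $\upsilon^2$, and the coordinates of its mean are bounded by $m^*$.

**Theorem 2.3.** Let $\varepsilon\in(0,1]$.

1. If $k(x,x)\le\kappa_0$ for all $x$, then for every target some shallow potential with $2\lceil4\kappa_0/\varepsilon^2\rceil$ neurons has MMD error at most $\varepsilon$.
2. Under Assumptions 1 and 2, some shallow potential with at most $Cd^3/\varepsilon^6$ neurons has KSD error at most $\varepsilon$. Here $C$ depends only on $\kappa_1,L,\upsilon,m^*$.

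**Proof strategy.** Let $G$ be $\nabla u$ rounded to the nearest atom. The lower bounds have two ingredients.

1. If all the $w_i$ are nearly orthogonal to a subspace $T$, then a rotation of the input by a small angle $r$ changes the $T$-component of $G$ by about $r^2\,\mathrm{polylog}\,N$ in mean square (Proposition 3.3).
2. Suppose that $T$ detects all jumps between atoms near a given atom $y$. On a Gaussian region where $G$ is near $y$ but not constant, the same mean square change is at least of order $r$.

These estimates are incompatible when $r=1/\mathrm{polylog}\,N$. Hence most atoms need a neuron correlated with their own subspace (Theorem 4.1). For our targets, one neuron can serve only a tiny fraction of the atoms.

## 3 Noise Stability of Shallow Gradients

For $\theta=(w,b)\in S^{d-1}\times\mathbb R$, put $s_\theta(x)=\operatorname{sgn}(\langle w,x\rangle-b)$. Almost everywhere, the gradient of a shallow potential can be written as
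$$F=v_0+\sum_{\theta\in\Theta}v_\theta s_\theta,\qquad \Theta=\{\pm(w_i,b_i):i\le N\},\qquad v_{-\theta}=-v_\theta\in\mathbb R^d. \tag{3.1}$$
The vectors $v_\theta$ can be arbitrarily large even when $\|F\|_1\le1$. The first lemma replaces a bound on the weights.

**Lemma 3.1.** Let $\Lambda$ map $\Theta$ into a real Hilbert space. Suppose that for all $\theta=(w,b)$ and $\theta'$ in $\Theta$ with $|\theta-\theta'|\le1$,
$$\|\Lambda(\theta)\|\le e^{-2b^2},\qquad\|\Lambda(\theta)-\Lambda(\theta')\|\le e^{-2b^2}|\theta-\theta'| .$$
Then $\big\|\sum_\theta v_\theta\otimes\Lambda(\theta)\big\|\le CN^7\|F\|_1$.

Fix a subspace $T\subset\mathbb R^d$ with orthogonal projection $\Pi$. For a vector field $G\in L^2(\gamma)$, let $G_{j,n}$ be the part of its Hermite expansion that has total degree $n$ and degree $j$ in the variables of $T$. We regard $\sigma_G(j,n)=\|\Pi G_{j,n}\|_2^2$ as a measure on pairs $(j,n)$. Mehler's formula gives
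$$\mathbf E|\Pi G(X)-\Pi G(X_r)|^2=2\sum_{j,n}(1-\cos^nr)\,\sigma_G(j,n). \tag{3.2}$$

The next lemma says that the $T$-component of an approximate gradient cannot oscillate much faster across $T$ than along $T$. It is the only place where the lower bounds use the gradient structure.

**Lemma 3.2.** Let $u$ be a ReLU network, let $|G|\le1$, and put $\varepsilon=\|\nabla u-G\|_1$. For all $\mu,\nu\ge1$,
$$\sigma_G(j\le\nu,\ n-j\ge\mu)\le C(\nu/\mu+\varepsilon^{2/3}).$$

On the other hand, a neuron nearly orthogonal to $T$ oscillates mostly across $T$. Together, the two facts leave almost no mass at high frequencies.

**Proposition 3.3 (Noise stability).** Let $u$ be a shallow potential with $N$ neurons and $|\Pi w_i|\le\eta\le1$ for all $i$. Let $G=Q\circ\nabla u$, where $Q$ takes values in the unit ball, and suppose that $\|\nabla u-G\|_1\le\varepsilon\le1$. For every integer $K\ge\log N$ and every $r\in(0,1/4]$,
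$$\mathbf E|\Pi G(X)-\Pi G(X_r)|^2\le C\big(K^3r^2+K^3\eta^2+K^{3/2}\varepsilon^{2/3}+Ke^{-K}\big).$$

## 4 Alignment of Neurons via Localization

**Definition 4.1.** Let $0<\delta\le1$. A finite set $Y$ of unit vectors, equipped with orthogonal projections $(\Pi_y)_{y\in Y}$, is *$\delta$-rigid* if
$$\sum_{i=1}^p|\Pi_y(z_i-z_{i-1})|^2\ge\delta\,|z_p-z_0|^2$$
for every $y\in Y$ and every finite sequence $z_0,\dots,z_p\in Y$ with $|z_0-y|\le\delta$.

**Theorem 4.1.** Let $\pi$ be a probability measure on a $\delta$-rigid set, with mean of norm at most $1/2$. There is $c>0$, depending only on $\delta$, such that every shallow potential with $N$ neurons and $\mathcal W_1((\nabla u)_\#\gamma,\pi)\le c\log^{-7}N$ satisfies
$$\pi\Big\{y:\ \max_i|\Pi_yw_i|>c\log^{-3}N\Big\}>\frac12 .$$

Both of our targets have rigid supports.

**Proposition 4.2.**

1. If distinct points of $Y$ have inner product at most $1/2$, then $Y$ is $\frac1{16}$-rigid with $\Pi_y=yy^T$.
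2. The set $Y=\{\xi\zeta^T/m:\xi,\zeta\in\{\pm1\}^m\}$ is $\frac1{200}$-rigid. Here, for $y=\xi\zeta^T/m$, the map $\Pi_y$ is the projection onto the tangent space $\{\xi a^T+a'\zeta^T:a,a'\in\mathbb R^m\}$.

## 5 Constructing Small Potentials

The first tool is a routine variant of the approximation theorems in [4, 11].

**Lemma 5.1.** Let $B\ge2$ and $0<\varepsilon\le1$. Let $f$ be a smooth function of at most three variables whose partial derivatives of orders $0,\dots,6$ are bounded by $B(1+|x|)$. Then some shallow potential $\tilde f$ satisfies $\|\nabla f-\nabla\tilde f\|_1\le\varepsilon$ and has size and Lipschitz constant at most $(B/\varepsilon)^C$.

The second tool produces jumps in arbitrary directions, at the price of tall thin spikes. Differences of nearly parallel neurons are the known cause of the non-closedness of network classes [18]. The trade between the size of the exceptional set and the size of the gradient on it is familiar from Alberti's theorem [2].

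**Proposition 5.2.** Let $V=v_0+\sum_{i=1}^Jv_i\mathbf 1\{\langle w_i,x\rangle>b_i\}$ with $|w_i|=1$, and define
$$u_M(x)=\langle v_0,x\rangle+\sum_{i=1}^J\Big[\mathrm{ReLU}\big(iM(\langle w_i,x\rangle-b_i)+\langle v_i,x\rangle\big)-\mathrm{ReLU}\big(iM(\langle w_i,x\rangle-b_i)\big)\Big].$$
Let $D_i$ be the set where exactly one of the two neurons in the $i$-th bracket is active. Then $\nabla u_M=V$ almost everywhere outside $\bigcup_iD_i$, and
$$\limsup_{M\to\infty}\,iM\gamma(D_i)\le C|v_i| .$$
In particular, $\mathbf E|\nabla u_M-V|^p\to0$ as $M\to\infty$ for every $p\in(0,1)$.

The $L^1$ mass of the spikes need not vanish. For the target $\pi_m$, a second hidden layer removes this obstruction by folding the potential with a fine triangle wave.

**Proposition 5.3.** For $\varepsilon\in(0,1]$, some ReLU network $u$ with two hidden layers and at most $(m/\varepsilon)^C$ neurons satisfies $\mathcal W_1((\nabla u)_\#\gamma,\pi_m)\le\varepsilon$.

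## 6 Conclusion

At one hidden layer, the gradient formulation is cheap for discrepancies that overlook rare large outputs. For the 1-Wasserstein distance it can be exponentially expensive in a power of the dimension, and on our hard target a second layer removes this cost.

Three limitations remain. We do not determine the optimal exponent: for $\pi_m$ at error 1, our bounds are $\exp(cm^{1/7})$ and, by Theorem 2.2, $\exp(Cm)$. The lower bounds require inverse polylogarithmic relative error, and we do not know whether a small constant relative error is already hard. Finally, they are proved only for the Gaussian source and the ReLU activation.

## Broader Impact

This work is theoretical. Proposition 5.2 shows that a generator can score well under a bounded kernel while producing rare and very large outliers, which is worth remembering when such scores are used for evaluation.

## References

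[1] M. Abramowitz and I. Stegun. *Handbook of Mathematical Functions*. 1964.

[2] G. Alberti. A Lusin type theorem for gradients. *J. Funct. Anal.*, 1991.

[3] B. Bailey and M. Telgarsky. Size-noise tradeoffs in generative networks. *NeurIPS*, 2018.

[4] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 1993.

[5] F. Brunck, C. Hertrich, K. Ruess, J. Stade and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587.

[6] A. Daniely. Depth separation for neural networks. *COLT*, 2017.

[7] E. Dogariu and J. Bruna. Barron optimal transport I: Generative modeling. arXiv:2610.10875.

[8] C. Domingo-Enrich. Depth and feature learning are provably beneficial for neural network discriminators. arXiv:2112.13867.

[9] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.

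[10] R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.

[11] K. Hornik, M. Stinchcombe, H. White and P. Auer. Degree of approximation results for feedforward networks approximating unknown mappings and their derivatives. *Neural Comput.*, 1994.

[12] G. Kindler and R. O'Donnell. Gaussian noise sensitivity and Fourier tails. *CCC*, 2012.

[13] S. Lovett and E. Viola. Bounded-depth circuits cannot sample good codes. *Comput. Complexity*, 2012.

[14] Y. Lu and J. Lu. A universal approximation theorem of deep neural networks for expressing probability distributions. *NeurIPS*, 2020.

[15] M. Mukherjee, A. Tchamkerten and M. Yousefi. Approximating probability distributions by ReLU networks. arXiv:2101.09973.

[16] S. Müller. Variational models for microstructure and phase transitions. *Lecture Notes in Math.* 1713, 1999.

[17] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd edition. 2006.

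[18] P. Petersen, M. Raslan and F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. *Found. Comput. Math.*, 2021.

[19] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[20] I. Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.

[21] V. Šverák. On Tartar's conjecture. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 1993.

[22] Y. Yang, Z. Li and Y. Wang. On the capacity of deep generative networks for approximating distributions. arXiv:2101.12353.

[23] Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251.

# Appendix

## A Proof of Lemma 3.1

For $S\subset\Theta$, write $v(S)=\sum_{\theta\in S}v_\theta$.

**Step 1: separated sets.** Let $B\ge1$ and $0<\delta\le1$. Suppose that $S\subset\Theta\cap\{|b|\le B\}$ is at distance at least $\delta$ from $\Theta\setminus S$. We claim that
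$$|v(S)|\le CN^5e^{B^2}\|F\|_1/\delta. \tag{A.1}$$

Put $\delta_0=1/(200BN^2)$, $\delta_1=\delta_0\delta$ and $\delta_2=\delta_0\delta_1$. Join two points of $S$ when their distance is less than $\delta_1$, and let $S'$ be a connected component. It has diameter at most $2N\delta_1$ and distance at least $\delta_1$ from $\Theta\setminus S'$.

Fix $(w_*,b_*)\in S'$, and let $Z$ be a standard Gaussian vector in $w_*^\perp$. For $\theta=(w,b)\in\Theta$, put
$$f_\theta(t)=\langle w,Z+tw_*\rangle-b .$$
If $\theta\in S'$, then $f_\theta$ has slope at least $1/2$, and we denote its zero by $t_\theta$. Each of the following three events fails with probability at most $1/4$.

*(i) $|t_\theta-b_*|\le1/2$ for all $\theta\in S'$.* We have
$$\mathbf E|f_\theta(b_*)|\le(1+B)|w-w_*|+|b-b_*|\le6BN\delta_1 .$$
So the probability that some $|f_\theta(b_*)|$ exceeds $1/4$ is at most $48BN^2\delta_1\le1/4$.

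*(ii) $|f_{\theta'}(t_\theta)|>\delta_2$ for all $\theta\in S'$ and $\theta'\in\Theta\setminus(S'\cup-S')$.* Put $\kappa=\langle w',w_*\rangle/\langle w,w_*\rangle$. Then $w'-\kappa w\perp w_*$, and
$$f_{\theta'}(t_\theta)=\langle w'-\kappa w,Z\rangle-(b'-\kappa b)$$
is a possibly degenerate Gaussian variable with second moment $D^2$, where $D=|\theta'-\kappa\theta|$. We have $D\ge|w'-\kappa w|\ge|1-|\kappa||$. Since $\pm\theta'\notin S'$,
$$\delta_1\le\min_\pm|\theta'\pm\theta|\le D+|1-|\kappa||\,|\theta|\le3BD .$$
Either the standard deviation or the absolute mean of this variable is at least $D/\sqrt2$. In both cases its density on $[-D/4,D/4]$ is at most $1/D$. Hence $\mathbf P(|f_{\theta'}(t_\theta)|\le\delta_2)\le4\delta_2/D\le12B\delta_0$. There are at most $4N^2$ pairs, so a union bound applies.

*(iii) $\int_{b_*-1}^{b_*+1}|F(Z+tw_*)|\,dt\le4\sqrt{2\pi}\,e^{(B+1)^2/2}\|F\|_1$.* This follows from Fubini's theorem and Markov's inequality.

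Fix $Z$ in all three events, and put
$$\psi(t)=\Big(1-\delta_2^{-1}\min_{\theta\in S'}|t-t_\theta|\Big)_+ .$$
By (i), $\psi$ is supported in $[b_*-1,b_*+1]$. Every $f_{\theta'}$ is 1-Lipschitz. So by (ii), only the terms of (3.1) indexed by $S'\cup-S'$ jump on the support of $\psi$. The sets $S'$ and $-S'$ are disjoint, and the pair $\pm\theta$ contributes the jump $4v_\theta$ at $t_\theta$. Integration by parts gives
$$4v(S')=-\int\psi'(t)F(Z+tw_*)\,dt .$$
By (iii), $|v(S')|\le\sqrt{2\pi}\,e^{(B+1)^2/2}\|F\|_1/\delta_2$. Summing over at most $2N$ components proves (A.1).

**Step 2: Lipschitz functions.** Let $\varphi:\Theta\to[0,1]$ be 1-Lipschitz and vanish where $|b|>B$. Let $t_1<\dots<t_p$ be its positive values, and put $t_0=0$. The set $S_i=\{\varphi\ge t_i\}$ is at distance at least $t_i-t_{i-1}$ from its complement. Since $p\le2N$, (A.1) gives
$$\Big|\sum_\theta v_\theta\varphi(\theta)\Big|=\Big|\sum_{i=1}^p(t_i-t_{i-1})v(S_i)\Big|\le CN^6e^{B^2}\|F\|_1 .$$

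**Step 3: the general case.** Expand $\Lambda$ in an orthonormal basis of the span of its range, and split each coordinate into its positive and negative parts. This costs a factor of at most $4N$ and reduces the lemma to nonnegative real-valued $\Lambda$.

For $i\in\mathbb Z$, let $\chi_i(b)=(1-|b-i|)_+$, so that $\sum_i\chi_i=1$. The function $\frac12e^{2(|i|-1)_+^2}\chi_i\Lambda$ satisfies the hypotheses of Step 2 with $B=|i|+1$. The lemma follows because $\sum_ie^{(|i|+1)^2-2(|i|-1)_+^2}<\infty$. ∎

## B Proof of Lemma 3.2

Since $\sigma_G$ has mass at most 1, we may assume $\mu\ge\nu$. Put $a=1/(2\sqrt\nu)$ and $r=1/\sqrt\mu\le2a$. Let $\Pi^\perp=I-\Pi$ and $x(\alpha,\beta)=\Pi X_\alpha+\Pi^\perp X_\beta$. For a vector field $V$, define
$$I_1(V)=\int_0^a\big\langle V(x(\alpha,r))-V(x(\alpha,0)),\Pi\dot X_\alpha\big\rangle\,d\alpha,$$
$$I_2(V)=\int_0^r\big\langle V(x(a,\beta))-V(x(0,\beta)),\Pi^\perp\dot X_\beta\big\rangle\,d\beta .$$
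Each point $x(\alpha,\beta)$ has law $\gamma$ and is independent of the velocity paired with it. Hence, for $p\in\{1,2,4\}$,
$$\|I_1(V)\|_p\le Ca\|V\|_p,\qquad\|I_2(V)\|_p\le Cr\|V\|_p .$$

**Upper bound.** Almost surely, both $I_1(\nabla u)$ and $I_2(\nabla u)$ equal
$$u(x(a,r))-u(x(0,r))-u(x(a,0))+u(x(0,0)).$$
Therefore $D=I_1(G)-I_2(G)$ satisfies $\|D\|_1\le Ca\varepsilon$. Since $|G|\le1$, also $\|D\|_4\le Ca$. Hölder's inequality gives $\|D\|_2^2\le Ca^2\varepsilon^{2/3}$, and so
$$\|I_1(G)\|_2^2\le C(r^2+a^2\varepsilon^{2/3}). \tag{B.1}$$

**Lower bound.** The variable $\langle G_{j,n}(X),\Pi X'\rangle$ has Hermite degree $j+1$ in $(\Pi X,\Pi X')$ and degree $n-j$ in $(\Pi^\perp X,\Pi^\perp X')$. Rotating either pair preserves these degrees. Hence the variables $I_1(G_{j,n})$ are pairwise orthogonal.

Fix $(j,n)$ with $j\le\nu$ and $n-j\ge\mu$. For $z\in T$, put
$$W(z)=\Pi G_{j,n}(z+\Pi^\perp X_r)-\Pi G_{j,n}(z+\Pi^\perp X).$$
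Then $I_1(G_{j,n})=\int_0^a\Xi_\alpha\,d\alpha$, where the process $\Xi_\alpha=\langle W(\Pi X_\alpha),\Pi\dot X_\alpha\rangle$ is stationary. Write $U=\Pi X$ and $U'=\Pi X'$. Since $\cos r\le e^{-r^2/2}$,
$$\|\Xi_0\|_2^2=\mathbf E|W(U)|^2=2(1-\cos^{n-j}r)\,\sigma_G(j,n)\ge\tfrac12\sigma_G(j,n).$$
Moreover,
$$\dot\Xi_0=\big[\langle DW(U)U',U'\rangle-\operatorname{div}W(U)\big]-\big[\langle W(U),U\rangle-\operatorname{div}W(U)\big].$$
The first bracket has mean zero in $U'$, so the two brackets are orthogonal. The first has second moment at most $2\mathbf E|DW|^2$. The second has second moment at most $\mathbf E|W|^2+\mathbf E|DW|^2$, by the Gaussian divergence inequality [17, Proposition 1.3.1].

Since $W$ has Hermite degree $j$, we have $\mathbf E|DW|^2=j\,\mathbf E|W|^2$. Thus
$$\|\dot\Xi_\alpha\|_2\le\sqrt{3j+1}\,\|\Xi_0\|_2\le\|\Xi_0\|_2/a .$$
It follows that $\|I_1(G_{j,n})\|_2\ge\frac a2\|\Xi_0\|_2$. By orthogonality,
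$$\|I_1(G)\|_2^2\ge\frac{a^2}8\,\sigma_G(j\le\nu,\ n-j\ge\mu).$$
Comparing with (B.1) and using $r^2/a^2=4\nu/\mu$ proves the lemma. ∎

## C Proof of Proposition 3.3

Write $F=\nabla u$ as in (3.1), and note that $\|F\|_1\le2$.

### C.1 Passing to a narrower Gaussian

Let $x_0\sim\mathcal N(0,\frac{15}{16}I)$ be independent of $X,X'$. Put
$$\tilde F(x)=F(x_0+x/4),\qquad\tilde G(x)=G(x_0+x/4),\qquad\tilde\varepsilon=\|\tilde F-\tilde G\|_1,\qquad\sigma=\sigma_{\tilde G}.$$
The field $\tilde F$ is the gradient of a shallow potential, and $\mathbf E\tilde\varepsilon\le\varepsilon$.

Choose $r'\in[0,\pi/2]$ with $1-\cos r'=16(1-\cos r)\le8r^2$. The pair $(x_0+X/4,\,x_0+X_{r'}/4)$ has the same law as $(X,X_r)$. By (3.2),
$$\mathbf E|\Pi G(X)-\Pi G(X_r)|^2\le2\,\mathbf E_{x_0}\sum_{j,n}\min\{1,8nr^2\}\,\sigma(j,n). \tag{C.1}$$

Put $A=\sqrt{8K}$. Outside an event of probability $CN^2e^{-4K}\le Ce^{-K}$, all directions $w,w'$ occurring in $\Theta$ satisfy
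$$|\langle w,x_0\rangle|\le A,\qquad|\langle w-w',x_0\rangle|\le A|w-w'|. \tag{C.2}$$
Fix such an $x_0$. By Jensen's inequality, it suffices to bound the sum in (C.1) by the right side of the proposition with $\tilde\varepsilon$ in place of $\varepsilon$. That sum is at most 1, so we may assume $\tilde\varepsilon\le1$.

### C.2 A filter that suppresses all neurons

Let $q=C_1K$, where $C_1$ is a large absolute integer. For $1\le\mu\le e^{4K}$, put
$$\lambda=4q(1+\eta^2\mu),\qquad h(j)=\Big(\frac j{j+\lambda}\Big)^q,\qquad\mathcal AV=\sum_{j,n}h(j)e^{-n/\mu}V_{j,n}.$$

**The filter is bounded on $L^1$.** The Laguerre polynomials $L_i$ are orthonormal for the weight $e^{-t}$ on $(0,\infty)$, and $\int_0^\infty e^{-(z+1)t}L_i(t)\,dt=z^i/(z+1)^{i+1}$. Hence
$$h(j)=1-\int_0^\infty e^{-tj/\lambda}\sum_{i=0}^{q-1}L_i(t)\,e^{-t}\,dt .$$
The multipliers $e^{-tj/\lambda}$ and $e^{-n/\mu}$ define Ornstein–Uhlenbeck operators, which contract $L^1(\gamma)$. By the Cauchy–Schwarz inequality,
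$$\|\mathcal AV\|_1\le(1+\sqrt q)\|V\|_1. \tag{C.3}$$

**The filter nearly annihilates $\tilde F$.** We claim that
$$\|\mathcal A\tilde F\|_2\le e^{-K}. \tag{C.4}$$

Let $H_n$ be the orthonormal Hermite polynomials, and let $\phi$ be the standard normal density. Then $s_{(w,b)}=\sum_nc_n(b)H_n(\langle w,\cdot\rangle)$, where for $n\ge1$
$$c_n=2\phi H_{n-1}/\sqrt n,\qquad c_n'=-2\phi H_n .$$
Cramér's inequality $|H_n(t)|\le1.09\,e^{t^2/4}$ [1, 22.14.17] gives $|c_n(t)|,|c_n'(t)|\le e^{-t^2/4}$.

The map $H_n(\langle w,\cdot\rangle)\mapsto w^{\otimes n}$ identifies the functions of Hermite degree $n$ isometrically with symmetric tensors. The degree in $T$ becomes the operator $J=\Pi_1+\dots+\Pi_n$, where $\Pi_i$ applies $\Pi$ to the $i$-th factor.

For unit vectors $e_i$, the spectral measure of $J$ at $e_1\otimes\dots\otimes e_n$ is the law of a sum of independent Bernoulli variables with means $|\Pi e_i|^2$. Suppose that all but at most one of the $e_i$ satisfy $|\Pi e_i|\le\eta$. Since $h$ is increasing,
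$$|h(J)\,e_1\otimes\dots\otimes e_n|^2\le\omega_n^2:=\mathbf E\,h\big(1+\mathrm{Bin}(n,\eta^2)\big)^2 .$$
Expanding $w^{\otimes n}-w'^{\otimes n}$ as a telescoping sum, we obtain, for directions occurring in $\Theta$,
$$|h(J)w^{\otimes n}|\le\omega_n,\qquad|h(J)(w^{\otimes n}-w'^{\otimes n})|\le n\omega_n|w-w'|. \tag{C.5}$$

For $n\le2q\mu$, the exponential Markov inequality gives
$$\mathbf P\big(1+\mathrm{Bin}(n,\eta^2)>\lambda\big)\le e^{1-\lambda+2n\eta^2}\le e^{1-4q}.$$
Since $h\le2^{-q}$ on $[0,\lambda]$, it follows that $\omega_n\le2^{1-q}$. For $n>2q\mu$, we use $\omega_n\le1$ and $e^{-n/\mu}\le e^{-q}e^{-n/(2\mu)}$. Therefore
$$\Sigma:=\sum_{n\ge1}n\omega_ne^{-n/\mu}\le C\mu^22^{-q}.$$

For $\theta=(w,b)\in\Theta$, put $\tilde b=4(b-\langle w,x_0\rangle)$ and $\Lambda(\theta)=\mathcal As_{(w,\tilde b)}\in L^2(\gamma)$. Since $h(0)=0$, we have $\mathcal A\tilde F=\sum_\theta v_\theta\otimes\Lambda(\theta)$.

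Let $|\theta-\theta'|\le1$. By (C.2), $|\tilde b-\tilde b'|\le4(1+A)|\theta-\theta'|$. Every $t$ between $\tilde b$ and $\tilde b'$ has the form $4(b-z)$ with $|z|\le1+A$, so that $t^2/4\ge2b^2-4(1+A)^2$. Together with (C.5) and the bounds on $c_n,c_n'$, this gives
$$\|\Lambda(\theta)\|_2\le e^{CK}\Sigma\,e^{-2b^2},\qquad\|\Lambda(\theta)-\Lambda(\theta')\|_2\le e^{CK}\Sigma\,e^{-2b^2}|\theta-\theta'| .$$
Since $N\le e^K$ and $\mu\le e^{4K}$, Lemma 3.1 yields $\|\mathcal A\tilde F\|_2\le e^{CK}2^{-q}$, with $C$ independent of $C_1$. Choosing $C_1$ large proves (C.4).

**Consequence for $\sigma$.** The multiplier of $\mathcal A$ is nonnegative, and it is at least $e^{-3}$ when $j\ge q\lambda$ and $n\le2\mu$. Using $|\tilde G|\le1$, (C.3) and (C.4), we get
$$e^{-3}\sigma(j\ge q\lambda,\ n\le2\mu)\le\mathbf E\langle\mathcal A\tilde G,\tilde G\rangle\le\|\mathcal A\tilde G\|_1\le e^{-K}+(1+\sqrt q)\tilde\varepsilon. \tag{C.6}$$

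### C.3 Summing over frequencies

We claim that for $1\le\mu\le e^{4K}$,
$$\sigma(\mu\le n\le2\mu)\le C\big(K^2/\mu+K^2\eta^2+\sqrt K\,\tilde\varepsilon^{2/3}+e^{-K}\big). \tag{C.7}$$
Note that $q\lambda/\mu=4q^2(1/\mu+\eta^2)$. So the claim is trivial if $q\lambda>\mu/2$. Otherwise, every pair counted on the left has either $j\ge q\lambda$, or $j\le q\lambda$ and $n-j\ge\mu/2$. Pairs of the first kind are covered by (C.6), and pairs of the second kind by Lemma 3.2.

It remains to treat $n\ge e^{4K}$. The ellipse $\alpha\mapsto X_\alpha$ almost surely meets a fixed hyperplane at most twice per period. By stationarity, it does so during $[0,t]$ with probability at most $t/\pi$. The field $\tilde G$ is constant on each cell of an arrangement of $N$ hyperplanes, so $\mathbf E|\tilde G(X)-\tilde G(X_t)|^2\le4Nt/\pi$. Applying (3.2) with $t=e^{-2K}$ gives $\sigma(n\ge e^{4K})\le Ce^{-K}$.

Finally, multiply (C.7) by $\min\{1,16\mu r^2\}$ and sum over the $O(K)$ powers of two $\mu\le e^{4K}$. This bounds the sum in (C.1) as required. ∎

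## D Proofs for Section 4

### D.1 Proof of Theorem 4.1

Let $K=\max\{K_*,\lceil\log N\rceil\}$, $\varepsilon=c_*K^{-7}$ and $\eta=c_*K^{-3}$. The large integer $K_*$ and the small constant $c_*$ will depend only on $\delta$. Suppose that $\mathcal W_1((\nabla u)_\#\gamma,\pi)\le\varepsilon$, and that the set
$$Y_0=\{y:\max_i|\Pi_yw_i|\le\eta\}$$
has $\pi(Y_0)\ge1/2$. It suffices to derive a contradiction.

Let $G$ be $\nabla u$ rounded to a nearest point of $Y$. Then $\|\nabla u-G\|_1\le\varepsilon$ and $\mathcal W_1(G_\#\gamma,\pi)\le2\varepsilon$. For small $c_*$, it follows that $|\mathbf EG|\le3/4$ and
$$\mathbf P\big(\operatorname{dist}(G,Y_0)\le\delta/3\big)\ge\tfrac12-6\varepsilon/\delta\ge0.4 .$$

**Localization.** Let $(B_t)$ be a Brownian motion in $\mathbb R^d$ with filtration $(\mathcal F_t)$. The martingale $M_t=\mathbf E[G(B_1)\mid\mathcal F_t]$ is continuous, with $|M_0|\le3/4$ and $|M_1|=1$. Put $v=\delta^2/90$, and let $\tau<1$ be the first time at which $|M_t|^2=1-v$. Since $|G|=1$,
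$$\mathbf E\big[|G(B_1)-M_\tau|^2\,\big|\,\mathcal F_\tau\big]=v,\qquad\mathbf P\big(|G(B_1)-M_\tau|>\delta/3\,\big|\,\mathcal F_\tau\big)\le0.1 .$$
Hence $\operatorname{dist}(M_\tau,Y_0)\le2\delta/3$ with probability at least $0.3$. By Markov's inequality, $\mathbf E[|\nabla u-G|(B_1)\mid\mathcal F_\tau]\le5\varepsilon$ with probability at least $0.8$. Fix an outcome for which all of these statements hold.

Given $\mathcal F_\tau$, the law of $B_1$ is $\mathcal N(x_0,R^2I)$, where $x_0=B_\tau$ and $R^2=1-\tau$. Replace $u$ by $R^{-1}u(x_0+R\,\cdot)$ and $G$ by $G(x_0+R\,\cdot)$. The directions $w_i$ do not change. For some $y\in Y_0$, we now have
$$\|\nabla u-G\|_1\le5\varepsilon,\qquad\mathbf E|G-\mathbf EG|^2=v,\qquad\mathbf P(|G-y|\le\delta)\ge0.9 .$$

**Rotation in small steps.** Let $p\ge7$ be an integer. Divide a right angle into $p$ equal angles $r\le1/4$, and put $z_i=G(X_{ir})$. Then $z_0$ and $z_p$ are independent. Stationarity and rigidity give
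$$p\,\mathbf E|\Pi_yG(X)-\Pi_yG(X_r)|^2\ge\delta\,\mathbf E\big[\mathbf 1\{|z_0-y|\le\delta\}\,|z_p-z_0|^2\big]\ge0.9\,\delta v=\frac{\delta^3}{100}.$$
By Proposition 3.3,
$$\delta^3\le C\big(K^3/p+pK^3\eta^2+pK^{3/2}\varepsilon^{2/3}+pKe^{-K}\big).$$
Take $p=C_2K^3$, with an integer $C_2=C_2(\delta)$ so large that $C/C_2\le\delta^3/2$. The other three terms contribute at most $CC_2(c_*^2+c_*^{2/3}+K^4e^{-K})$. This is less than $\delta^3/2$ when $c_*$ is small and $K_*$ is large, a contradiction. ∎

### D.2 Proof of Proposition 4.2

**Part 1.** Distinct points of $Y$ are at distance at least 1, so $z_0=y$. Constant sequences satisfy the condition trivially. Otherwise, the first step away from $y$ contributes at least $1/4\ge|z_p-z_0|^2/16$.

**Part 2.** Changing signs of rows and columns is an isometry, so we may take $y=\mathbf 1\mathbf 1^T/m$. For every matrix $A$,
$$|\Pi_yA|^2\ge\max\{|A\mathbf 1|^2,|A^T\mathbf 1|^2\}/m .$$
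For $z,z'\in Y$, the quantity $|z-z'|^2$ is four times the fraction of entries in which they differ. In particular, it is a metric on $Y$.

Call $z$ *near* if $|z-y|^2\le1$, that is, if $\langle z,y\rangle\ge1/2$. We claim that for near $z$ and arbitrary $z'\in Y$,
$$|\Pi_y(z-z')|^2\ge|z-z'|^2/32. \tag{D.1}$$
If $\langle z',y\rangle\le0$, the left side is at least $\langle z-z',y\rangle^2\ge1/4$, which suffices.

Otherwise, write $z=\xi\zeta^T/m$ and $z'=\xi'\zeta'^T/m$, and let bars denote averages of coordinates. Since $\langle z,y\rangle=\bar\xi\bar\zeta$, we can choose the factors so that $\bar\xi,\bar\zeta\ge1/2$ and $\bar\xi',\bar\zeta'>0$. Let $f_1$ be the fraction of coordinates where $\xi$ and $\xi'$ differ, and define $f_2$ likewise for $\zeta,\zeta'$.

The vector $(z-z')\mathbf 1=\bar\zeta\xi-\bar\zeta'\xi'$ has an entry of modulus at least $1/2$ wherever $\xi$ and $\xi'$ differ. Together with the transposed statement, this gives $|\Pi_y(z-z')|^2\ge\frac14\max\{f_1,f_2\}$. Since $|z-z'|^2\le4(f_1+f_2)$, (D.1) follows.

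Now let $|z_0-y|\le1/200$. If $z_0,\dots,z_{p-1}$ are all near, then (D.1) and the triangle inequality bound the sum in Definition 4.1 below by $|z_p-z_0|^2/32$. Otherwise, let $z_i$ be the first point that is not near. Then the sum is at least
$$|z_i-z_0|^2/32\ge3/128\ge|z_p-z_0|^2/200 .\qquad∎$$

## E Proofs for Section 5

### E.1 Proof of Lemma 5.1

Multiply $f$ by a smooth cutoff at radius $R=CB/\varepsilon$. This changes $\nabla f$ by at most $\varepsilon/3$ in $L^1(\gamma)$. The new function satisfies $|\hat f(\omega)|\le CBR^4(1+|\omega|)^{-6}$. By Fourier inversion,
$$f(x)=S\,\mathbf E\,\frac{\cos(\langle\omega,x\rangle+\varphi)}{1+|\omega|^2}$$
for some random pair $(\omega,\varphi)$ and some $S\le CBR^4$.

Average $n$ independent copies of the random function on the right. The gradient of the average is within $S/\sqrt n$ of $\nabla f$ in root mean square. Fix a realization $\sum_{i\le n}g_i(\langle w_i,x\rangle)$ that meets this bound, with $|w_i|=1$. It satisfies $|g_i'|,|g_i''|\le S/n$.

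Replace each $g_i'$ by a step function that interpolates it on a grid of spacing $n^{-1/2}$ in $[-\sqrt n,\sqrt n]$ and is constant on each outer ray. The total $L^1(\gamma)$ error is at most $CS/\sqrt n$. Integrating gives an $S$-Lipschitz shallow potential with $O(n^2)$ neurons. It remains to take $n=\lceil CS^2/\varepsilon^2\rceil$. ∎

### E.2 Proof of Proposition 5.2

Where both neurons of the $i$-th bracket are active, its gradient is $v_i$. Where neither is active, its gradient is zero. This proves the first claim.

Write $x=tw_i+z$ with $z\perp w_i$. On $D_i$ we have $iM|t-b_i|\le|\langle v_i,x\rangle|$. For $M\ge2|v_i|$, this implies
$$iM|t-b_i|\le2\big(|v_i||b_i|+|\langle v_i,z\rangle|\big).$$
By dominated convergence, $\limsup iM\gamma(D_i)\le4\phi(b_i)(|b_i|+1)|v_i|\le C|v_i|$. Finally, $|\nabla u_M|=O(M)$, so $\mathbf E|\nabla u_M-V|^p=O(M^{p-1})$. ∎

### E.3 Proof of Proposition 5.3

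Let $s_1,\dots,s_m,t_1,\dots,t_m$ be $2m$ distinct entries of the input $x\in\mathbb R^{m\times m}$. We call them *labels*. The field $y(x)=\operatorname{sgn}(s)\operatorname{sgn}(t)^T$ is even and has law $\pi_m$.

**First layer.** Let $0<h<1$. Choose a smooth odd function $\vartheta$ with $|\vartheta|\le1$ that equals $\operatorname{sgn}$ outside $[-h,h]$ and whose $i$-th derivative is $O(h^{-i})$. Put
$$v(x)=\sum_{i,j}\vartheta(s_i)\vartheta(t_j)\,x_{ij}.$$
Then $\nabla v=y$ wherever no label lies in $[-h,h]$. Everywhere, $|\nabla v|\le m+Ch^{-1}\sum_{i,j}|x_{ij}|$.

Applying Lemma 5.1 to each term gives a shallow potential $\tilde v$ with $\|\nabla\tilde v-\nabla v\|_1\le h$. Its size and Lipschitz constant are at most $P=(m/h)^C$. Since $v$ is odd, we may replace $\tilde v$ by its odd part.

Let $\chi$ be the trapezoidal function that equals 1 on $[-h,h]$ and vanishes outside $[-2h,2h]$. Let $\beta(x)$ be the sum of $\chi$ over all labels. This is also a shallow network, and $\|\nabla\beta\|_1\le Cm$.

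**Second layer.** Let $\Delta(t)=\operatorname{dist}(t,2h\mathbb Z)$, so that $\Delta(t)+\Delta(t+h)=h$. Define
$$u=\tfrac12\big[\Delta(\tilde v)+\Delta(\tilde v+h\beta)\big].$$
Put $\epsilon(x)=\Delta'(\tilde v(x))$. On the set $\{\tilde v\in h\mathbb Z\}$, where $\nabla\tilde v=0$ almost everywhere, put $\epsilon(x)=\operatorname{sgn}(x_{11})$ instead. The sign $\epsilon$ is odd and $y$ is even. So $\epsilon(X)$ is a fair sign independent of $y(X)$, and $\epsilon y$ has law $\pi_m$.

Almost everywhere, $|\nabla u|\le|\nabla\tilde v|+h|\nabla\beta|$. We compare $\nabla u$ with $\epsilon y$ according to the number of labels in $[-2h,2h]$.

- If there is none, then $\nabla u=\epsilon\nabla\tilde v$ and $\nabla v=y$.
- There is exactly one with probability at most $Cmh$. If it lies in $(-h,h)$, then $\beta=1$ locally and $\nabla u=0$. If it lies outside $[-h,h]$, then $|\nabla v|=m$.
- Let $E$ be the event that there are at least two. A union bound over pairs of labels gives $\mathbf E[(|\nabla v|+m)\mathbf 1_E]\le Cm^2h^2(m+m^2/h)\le Cm^4h$.

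Adding these contributions gives $\|\nabla u-\epsilon y\|_1\le Cm^4h$. Take $h=c\varepsilon/m^4$, so that this is at most $\varepsilon/2$.

To obtain a finite network, extend $\Delta$ by constants outside $[-S,S]$. This changes $u$ only where $|\tilde v|\ge S-2m$, an event of probability at most $Pm/(S-2m)$. Both versions of $u$ are $(P+2m)$-Lipschitz. So some $S\le(m/\varepsilon)^C$ makes the additional error at most $\varepsilon/2$. The second layer then has $O(S/h)$ neurons. ∎

## F Proofs of the Main Theorems

### F.1 Proof of Theorem 2.1

**Part 1.** Divide $u$ and the target by $m$. Let $c_0$ be the constant of Theorem 4.1 for $\delta=1/200$. If $\varepsilon/m>c_0\log^{-7}N$, then $\log N>(c_0m/\varepsilon)^{1/7}$ and we are done. Otherwise, Theorem 4.1 and Proposition 4.2 apply. Put $\eta=c_0\log^{-3}N$.

For a matrix $w$ with $|w|=1$ and for $y=\xi\zeta^T/m$,
$$|\Pi_yw|^2\le(|w\zeta|^2+|w^T\xi|^2)/m .$$
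If $g$ is a standard Gaussian vector in $\mathbb R^m$, then
$$\mathbf Ee^{|w\zeta|^2/4}=\mathbf Ee^{\langle w^Tg,\zeta\rangle/\sqrt2}\le\mathbf Ee^{|w^Tg|^2/4}\le\sqrt2 .$$
The last step is Jensen's inequality, since the squared singular values of $w$ sum to 1. The same bound holds for $w^T\xi$. Hence $\mathbf P(|\Pi_yw|>\eta)\le3e^{-m\eta^2/8}$.

Theorem 4.1 now gives $3Ne^{-m\eta^2/8}>1/2$. That is, $\log(6N)\log^6N>c_0^2m/8$, and so $\log N\ge cm^{1/7}$.

**Part 2.** Statement (a) is Proposition 5.3.

For (b) and (c), use the notation of Appendix E.3 with $h=c\varepsilon/m^2$. Apply Lemma 5.1, with accuracy $h$, to the function of two real variables $f(s,t)=\vartheta(t)\int_0^s\vartheta$. The derivative $\partial_s\tilde f$ is a constant plus a linear combination of indicators of half-planes. It is within $Ch$ of $\operatorname{sgn}(s)\operatorname{sgn}(t)$ in $L^1$.

Using one copy for each matrix entry gives a field $V$ of the form in Proposition 5.2, with $J\le(m/\varepsilon)^C$ and $\|V-y\|_1\le\varepsilon/2$. Each indicator is an $L^1$ limit of differences of two ReLUs, which proves (b). For $p<1$, Proposition 5.2 gives
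$$\mathbf E|\nabla u_M-y|^p\le\mathbf E|\nabla u_M-V|^p+\|V-y\|_1^p\le o(1)+(\varepsilon/2)^p .$$
Taking $M$ large proves (c). ∎

### F.2 Proof of Theorem 2.2

**Part 1.** We may assume $N\le n$. Pad the network to $n$ neurons with copies of the first neuron that have weight zero. Apply Theorem 4.1 and Proposition 4.2 with $\eta=c_0\log^{-3}n$, where $c_0$ is now the constant for $\delta=1/16$. More than $n/2$ indices $j$ then satisfy $\max_{i\le N}|\langle w_i,y_j\rangle|>\eta$.

Choose $c$ so small that $|\langle y_i,y_j\rangle|\le\eta^2/2$ for $i\ne j$. Suppose that a unit vector $w$ satisfies $|\langle w,y_j\rangle|>\eta$ for $q\ge1$ indices $j$. Summing these $y_j$ with suitable signs gives $q^2\eta^2<q+q^2\eta^2/2$, so $q<2/\eta^2$. Hence $N\ge n\eta^2/4$.

**Part 2.** Partition $\mathbb R$ into symmetric sets $I_1,\dots,I_n$ of Gaussian measure $1/n$, each a union of at most two intervals. With $\Delta$ as in Appendix E.3, the field
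$$V(x)=\sum_j\mathbf 1_{I_j}(x_1)\,\Delta'(\langle y_j,x\rangle)\,y_j$$
is odd and equals $\pm y_j$ on $\{x_1\in I_j\}$. So it has law $\pi$.

Let $\chi_j$ be $\mathbf 1_{I_j}$ mollified at scale $h$, and let $\bar\Delta$ be $\Delta$ mollified at scale $h^2$. Then $|\bar\Delta|\le h$ and $\|\chi_j'\|_1\le C$. Moreover, $\|\chi_j-\mathbf 1_{I_j}\|_1\le Ch$ and $\|\bar\Delta'-\Delta'\|_1\le Ch$. Therefore the gradient of $\sum_j\chi_j(x_1)\bar\Delta(\langle y_j,x\rangle)$ is within $Cnh$ of $V$ in $L^1$.

Each summand depends on at most two orthonormal coordinates and has derivatives of orders $0,\dots,6$ bounded by $Ch^{-C}$. Take $h=c\varepsilon/n$, and apply Lemma 5.1 to each summand with accuracy $h$. ∎

### F.3 Proof of Theorem 2.3

An empirical measure $P_n=\frac1n\sum_j\delta_{y_j}$ is the law under $\gamma$ of a step function of $x_1$. Its $n-1$ jumps $y_{j+1}-y_j$ are placed at the Gaussian quantiles.

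**Part 1.** For independent samples from $\pi$, we have $\mathbf E\,\mathrm{MMD}^2(P_n,\pi)\le\kappa_0/n$. So for $n=\lceil4\kappa_0/\varepsilon^2\rceil$, some $P_n$ has error at most $\varepsilon/2$. By Proposition 5.2, $(\nabla u_M)_\#\gamma\to P_n$ in total variation. Since the kernel is bounded, the convergence also holds in MMD.

**Part 2.** Here constants may depend on $\kappa_1,L,\upsilon,m^*$. By [14, Proposition 3.3], independent samples satisfy $\mathrm{KSD}(P_n,\pi)\le C\sqrt{d/n}$ with probability at least $3/4$. Together with Markov's inequality, this gives $n\le Cd/\varepsilon^2$ points with
$$\mathrm{KSD}(P_n,\pi)\le\varepsilon/4,\qquad\sum_j|y_j|^2\le Cnd .$$

Split every jump into $q$ equal jumps at distinct thresholds. Place these so close together that the law $P'$ of the new step function $V$ has $\mathrm{KSD}(P',\pi)\le\varepsilon/2$. The jumps $v_i$ of $V$ satisfy $\sum_i|v_i|^2\le Cnd/q$.

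Apply Proposition 5.2 to $V$, and let $M\to\infty$ with everything else fixed. For finitely supported signed measures, write $\|\nu\|_\pi^2=\iint k_\pi\,d\nu\,d\nu$. By the assumptions,
$$|k_\pi(y,y')|\le L^2|k(y,y')|(1+|y|)(1+|y'|)+C(d+|y|+|y'|). \tag{F.1}$$

Since the thresholds are distinct, two of the sets $D_i$ can meet only where $|x|$ is at least a fixed positive multiple of $M$. These overlaps have exponentially small probability, while $|\nabla u_M|=O(M)$. On the rest of $D_i$, we have $\nabla u_M=\pm iMe_1+O(1)$. Hence
$$(\nabla u_M)_\#\gamma=P'+\sum_{i,\pm}\nu_i^\pm+\rho_M,\qquad\|\rho_M\|_\pi\to0 .$$
Here $\nu_i^\pm$ is a positive measure of mass at most $(C|v_i|+o(1))/(iM)$, supported within $O(1)$ of $\pm iMe_1$.

By (F.1), $\limsup\|\nu_i^\pm\|_\pi\le C|v_i|$. The supports of distinct $\nu_i^\pm$ move apart as $M\to\infty$. So (F.1) and the decay of $k$ show that their inner products tend to zero. Therefore
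$$\limsup_{M\to\infty}\mathrm{KSD}\big((\nabla u_M)_\#\gamma,\pi\big)\le\frac\varepsilon2+C\sqrt{nd/q}.$$
This is less than $\varepsilon$ for $q=\lceil C'nd/\varepsilon^2\rceil$ with $C'$ large. The network has at most $2nq\le Cd^3/\varepsilon^6$ neurons. ∎
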